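# The Optimal Margin of Geodesic Metric Learning in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A geodesic-metric network compresses a reinforcement learning (RL) problem by placing states that are at most $K$ steps apart within distance $\chi$, and states that are at least $K+l$ steps apart beyond distance $\chi+m$. The gap $l$ and the margin $m$ are usually treated as unrelated hyperparameters. In this paper, we determine how much margin a given gap allows. Let $q=\lceil l/K\rceil$. Over environments with $n$ states, the best ratio $m/\chi$ that can be guaranteed is $\Theta(n^{-1/q})$. It is attained by a normalized vector of goal-reaching values. The matching environments are explicit and do not depend on the Erdős girth conjecture. We also solve the problem for every $\ell_p$ output norm with $1\le p<\infty$. The order is unchanged for $p\le2$ and becomes $\Theta(n^{-1/(p\lceil q/2\rceil)})$ for $p>2$, so the exponent jumps at the Euclidean norm whenever $q$ is odd. Finally, planar environments admit a margin that is polynomial in $l/K$ and independent of their size.

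**Index Terms**—Geodesic metric, contrastive loss, margin, state compression, metric embedding, reinforcement learning (RL)

## 1 Introduction

Many reinforcement learning (RL) algorithms rely on a learned test of whether one state can be reached quickly from another [1], [2], [3]. Guo *et al.* [1] used such a test for state-temporal compression. Their geodesic-metric network pulls together states within $K$ steps, pushes apart states beyond $K+l$ steps, and leaves the pairs in between unconstrained. Their loss thus has two tolerances: a gap $l$ in the environment and a margin $m$ in the output space. A small gap keeps the abstract states small, and a large margin makes the clustering robust. This raises a question: *how large a margin can be demanded for a given gap?*

The relevant studies fall into three categories. The first bounds the distortion of Euclidean embeddings of path metrics [4], [5]. However, the network only has to preserve one threshold. The second studies threshold embeddings of graphs [6], [7], [8], [9]. These constrain every pair, so the gap plays no role. The third studies approximate distance structures [10], [11], [12], [13]. These allow a gap, but they locate the margin only at $n^{-\Theta(1/q)}$ in general, and their sharp lower bounds typically assume the Erdős girth conjecture.

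In this paper, we find the exact order of the margin for every gap. Our contributions are as follows:

- We prove that the worst-case Euclidean margin is $\Theta(n^{-1/q})$, where $q=\lceil l/K\rceil$. If a much larger margin is demanded, there are environments in which no network does appreciably better than a one-hot code.
- We determine the order for every $\ell_p$ norm. For $l\le K$, it is $1/n$ when $p\le2$ and $n^{-1/p}$ as soon as $p>2$.
- We prove that the worst-case margin of planar environments is $(l/K)^{\Theta(1)}$ as $l/K\to0$, whatever the number of states.

Section 2 gives the background and related work. Section 3 formulates the problem and states the main theorem. Sections 4 and 5 construct the optimal representations and the hardest environments. Section 6 treats planar environments, and Section 7 concludes.

## 2 Background and Related Work

We consider a Markov decision process (MDP) with a finite state space $S$ and a discount $\gamma\in(0,1)$. Let $T_{s'}$ be the first hit time of $s'$, and let
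$$v(s,s')\triangleq\max_\pi\mathbb E_\pi\big[\gamma^{T_{s'}}\mid s_0=s\big]$$
be the optimal goal-reaching value. With $\Gamma(t)\triangleq(1-\gamma^t)/(1-\gamma)$, the geodesic metric of [1] is
$$d_{\rm G}(s,s')=\min_\pi\mathbb E_\pi[\Gamma(T_{s'})\mid s_0=s]=\frac{1-v(s,s')}{1-\gamma}.$$

### 2.1 Geodesic Metric Learning

A network $\Psi$ is trained on pairs with label $z=1$ (near) or $z=0$ (far). Write $\Delta=\|\Psi(s)-\Psi(s')\|_2$. The loss of [1, Eq. (24)], a variant of the contrastive loss [14], is
$$L(\Psi)=\mathbb E\big[z(\Delta-\chi)_+^2+(1-z)(\chi+m-\Delta)_+^2\big].\tag{1}$$
In [1], the labels are estimated from trajectories. We use the labels that the metric itself prescribes and allow $\Psi$ to be any map. Our impossibility results therefore hold for every architecture and optimizer.

### 2.2 Threshold Embeddings

Frankl and Maehara [6] gave an embedding that separates the edges of any graph from its non-edges with margin $\Omega(1/n)$. Complete bipartite graphs show that this order is optimal (see [9]), and Bilu and Linial [7] gave spectral bounds for regular graphs. Thus, the Euclidean case $q=1$ is known. David *et al.* [9] showed that complete bipartite graphs have constant margin in $\ell_p$ for $p>2$. That observation is the starting point of Section 4.2.

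Margins for two separate encoders were studied in [8], [15], and the sample complexity of contrastive learning with a margin in [16]. These works do not consider a gap in the underlying metric.

### 2.3 Approximate Distance Structures

Random partitions [12] give a margin of $n^{-O(1/q)}$. In the other direction, Matoušek's counting argument [10] and dimension reduction [17] give $O(n^{-1/q}\sqrt{\log n})$ for even $q$, provided that the girth conjecture holds for girth $q+2$. This is known for $q=2,4,6,10$. For odd $q$, the argument does not reach the correct exponent even under the conjecture.

We use Cayley graphs of BCH codes instead. Codes were used to prove non-embeddability by Khot and Naor [18]. The device of splitting a field by one bit of an additional power is due to Alon [19].

## 3 Margin Framework for Geodesic Metric Learning

We express the geodesic metric in steps:
$$\rho(s,s')\triangleq\log_\gamma\min\{v(s,s'),v(s',s)\}\in[0,\infty].$$
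Concatenating policies gives $v(s,s'')\ge v(s,s')v(s',s'')$. Hence, $\rho$ is a metric, possibly with infinite values, in every MDP. When $d_{\rm G}$ is symmetric, as assumed in [1], we have $d_{\rm G}=\Gamma(\rho)$.

Fix positive integers $K$ and $l$. A pair is *near* if $\rho\le K$ and *far* if $\rho\ge K+l$.

**Definition 1.** *For $1\le p<\infty$, the margin $\mu_p(\mathcal M)$ of an MDP $\mathcal M$ is the supremum of $m/\chi$ over all $\chi,m>0$, all dimensions $D$, and all maps $\Psi:S\to\mathbb R^D$ such that*
$$\|\Psi(s)-\Psi(s')\|_p\ \begin{cases}\le\chi&\text{for near pairs,}\\ \ge\chi+m&\text{for far pairs.}\end{cases}\tag{2}$$
*The worst-case margin $\mu_p^*(n)$ is the infimum of $\mu_p(\mathcal M)$ over MDPs with at most $n$ states.*

For $p=2$, Eq. (2) says that the loss vanishes on every labeled pair. The margin also measures the robustness of compression. Suppose that each output is perturbed by less than $m/4$, and that states are clustered greedily at radius $\chi+m/2$, in the manner of [1, Algorithm 1]. Then no two centers are near, and no state is far from its center. Every abstract state therefore has $\rho$-diameter below $2(K+l)$.

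Our main result is as follows.

**Theorem 1.** *Let $q=\lceil l/K\rceil$ and $k=\lceil q/2\rceil$.*

*(a) For $1\le p\le2$ and $n\ge(24q)^q$,*
$$\tfrac12\,n^{-1/q}\le\mu_p^*(n)\le32q\,n^{-1/q}.$$

*(b) For $2<p<\infty$, there is a constant $C_p$ such that, for all $n\ge n_0(p,k)$,*
$$\frac1{C_pk}\,n^{-1/(pk)}\le\mu_p^*(n)\le C_pk\,n^{-1/(pk)}.$$

Theorem 1 combines Theorems 2–5 below. Table 1 lists some of its exponents.

**TABLE 1.** The Exponent $\alpha$ in $\mu_p^*(n)=\Theta(n^{-\alpha})$

| Output norm | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q=5$ |
|---|---|---|---|---|---|
| $1\le p\le2$ | 1 | 1/2 | 1/3 | 1/4 | 1/5 |
| Limit as $p\downarrow2$ | 1/2 | 1/2 | 1/4 | 1/4 | 1/6 |
| $p=4$ | 1/4 | 1/4 | 1/8 | 1/8 | 1/12 |

The constructions use the rounded metric $\kappa\triangleq\lceil\rho/K\rceil$. Near pairs have $\kappa\le1$, and far pairs have $\kappa\ge q+1$. The impossibility results use the following environments.

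**Lemma 1.** *For every graph $G$ and real $w\ge1$, there is an MDP $\mathcal M(G,w)$ on the vertices of $G$, with reversible actions and symmetric $d_{\rm G}$, in which $\rho$ is $w$ times the graph distance.*

**Proof.** An action attempts to cross an edge at the current state. It succeeds with probability $a=\gamma^{w-1}/\Gamma(w)\le1$ and otherwise leaves the state unchanged. The waiting time $T$ for one success satisfies
$$\mathbb E[\gamma^T]=\frac{a\gamma}{1-\gamma+a\gamma}=\gamma^w,$$
and successive waiting times are independent. Reaching a state at graph distance $d$ takes at least $d$ successes, and $d$ suffice. Hence, $v=\gamma^{wd}$. □

## 4 Representations With Optimal Margins

### 4.1 Value Representation

We represent a state by its discounted distances to all states. This is an exponential form of the classical Fréchet embedding. The points that matter are the normalization and the choice of discount.

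**Lemma 2.** *Let $d$ be a metric on at most $n$ states, and let $0<\theta<1$. Put $u_s=(\theta^{d(s,z)})_{z\in S}$ and $\Psi(s)=u_s/\|u_s\|_2$. Then, with $t=\theta^{d(s,s')}$,*
$$\frac{2t}{1+t^2}\le\langle\Psi(s),\Psi(s')\rangle\le nt.$$

**Proof.** By the triangle inequality, the vectors $u_s-tu_{s'}$ and $u_{s'}-tu_s$ have non-negative entries. Their inner product is therefore non-negative, which gives
$$(1+t^2)\langle u_s,u_{s'}\rangle\ge t\big(\|u_s\|_2^2+\|u_{s'}\|_2^2\big)\ge2t\|u_s\|_2\|u_{s'}\|_2.$$
For the upper bound, each product $u_s(z)u_{s'}(z)$ is at most $t$, and both norms are at least 1. □

**Theorem 2.** *Let $n\ge2$. Every MDP with at most $n$ states satisfies $\mu_p\ge\frac12n^{-1/q}$ for all $1\le p<\infty$.*

**Proof.** Apply Lemma 2 with $d=\kappa$ and $\theta=n^{-1/q}$. A near pair has squared distance at most
$$2-\frac{4\theta}{1+\theta^2}\le2(1-\theta)^2.$$
A far pair has squared distance at least $2-2n\theta^{q+1}=2(1-\theta)$. Thus, $1+\mu_2\ge(1-\theta)^{-1/2}\ge1+\theta/2$.

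For a standard Gaussian vector $g$, the moment $\mathbb E|\langle g,x\rangle|^p$ is proportional to $\|x\|_2^p$. Sufficiently many independent projections therefore reproduce all distance ratios in $\ell_p$ to any accuracy. Hence, $\mu_p\ge\mu_2$. □

Guo *et al.* noted that their network has to be trained for a fixed $K$ [1, Section 7]. One representation can in fact serve all thresholds.

**Corollary 1.** *Fix $l$. The representation with $d=\rho$ and $\theta=n^{-1/l}$ has Euclidean margin at least $\frac12n^{-K/l}$ for every $K$ simultaneously. This is the optimal worst-case order whenever $K$ divides $l$.*

**Proof.** Put $\vartheta=n^{-K/l}$. By Lemma 2, near pairs have inner product at least $2\vartheta/(1+\vartheta^2)$, and far pairs have inner product at most $n\theta^{K+l}=\vartheta$. The previous calculation applies. Optimality is Theorem 1(a). □

When $d_{\rm G}$ is symmetric, the entries of $u_s$ in Corollary 1 are a fixed power of the goal-reaching values $v(s,z)$.

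*Output Dimension.* By the Johnson–Lindenstrauss lemma [17], $D=O(n^{2/q}\log n)$ outputs retain a Euclidean margin of $\frac14n^{-1/q}$.

### 4.2 Signed Representation for $p>2$

In the value representation, two far states can look similar because they share many small entries. For $p>2$, biased random signs cancel this effect exactly, while a small entry still interacts with a large one. We combine this with a ball-growing argument of the kind used in [10], [11].

**Theorem 3.** *Let $p>2$, $\beta=\sqrt{1-2^{2-p}}$, and $n\ge(2p/\beta)^{pk}$. Every MDP with at most $n$ states satisfies*
$$\mu_p\ge\frac{\beta}{16k}\,n^{-1/(pk)}.$$

**Proof.** Let $\Lambda=\lceil n^{1/k}\rceil$ and $B_i(s)=\{z:\kappa(s,z)\le i\}$. We use coordinates $(i,z)$ with $0\le i<k$ and $z\in S$, and give $(i,z)$ the mass $\Lambda^{-i}$. Each state receives a *core* $C(s)$ and a *halo* $H(s)$:

- If $|B_i(s)|\ge\Lambda^i$, choose $\Lambda^i$ states $z\in B_i(s)$ and put the coordinates $(i,z)$ in $C(s)$.
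- If $|B_{i+1}(s)|\le\Lambda^{i+1}$, put in $H(s)$ every $(i,z)\notin C(s)$ with $z\in B_{i+1}(s)$.

The core has mass at most $k$, and the halo has mass at most $k\Lambda$.

If $C(s)$ meets $C(s')\cup H(s')$, then $\kappa(s,s')\le2k-1\le q$. This never happens for a far pair.

For a near pair, let $i<k$ be the largest index with $\max\{|B_i(s)|,|B_i(s')|\}\ge\Lambda^i$. The index 0 qualifies. Assume that $s$ attains the maximum. Then $|B_{i+1}(s')|\le\Lambda^{i+1}$, either by maximality or because $n\le\Lambda^k$. Since $B_i(s)\subseteq B_{i+1}(s')$, the set $C(s)\cap(C(s')\cup H(s'))$ has mass at least 1.

Now let $\varepsilon_s\in\{\pm1\}$ be independent signs with mean $\beta$. Two of them differ with probability $(1-\beta^2)/2=2^{1-p}$, so
$$\mathbb E|\varepsilon_s-\varepsilon_{s'}|^p=2\qquad(s\ne s').\tag{3}$$
Put $\theta=\Lambda^{-1/p}\le\beta/(2p)$ and
$$f_s=\mathbf 1_{C(s)}+\theta\varepsilon_s\mathbf 1_{H(s)}.$$
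We regard $f_s$ as a function of the coordinate and the sign pattern. This is a finite weighted $\ell_p$ space, and it is isometric to an unweighted one. We have $\|f_s\|_p^p\le k+k\Lambda\theta^p=2k$. Obtain $\Psi(s)$ by appending a coordinate private to $s$, so that $\|\Psi(s)\|_p^p=2k$.

For $s\ne s'$, we can write
$$\|\Psi(s)-\Psi(s')\|_p^p=4k-\sum_{(i,z)}\Lambda^{-i}\sigma(i,z),\qquad\sigma\triangleq\mathbb E\big[|f_s|^p+|f_{s'}|^p-|f_s-f_{s'}|^p\big].$$
The term $\sigma$ is 0 where either function vanishes. By Eq. (3), it is also 0 on the intersection of the halos. It equals 2 on the intersection of the cores. Where a core meets the other halo, the inequalities $1+x\le e^x\le1+x+x^2$ for $|x|\le1$ give
$$\sigma\ge1-\mathbb E(1-\theta\varepsilon)^p\ge p\theta\beta-p^2\theta^2\ge p\theta\beta/2.$$

The $p$th power of the distance therefore equals $4k$ for far pairs and is at most $4k-p\theta\beta/2$ for near pairs. Hence,
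$$1+\mu_p\ge\Big(1-\frac{p\theta\beta}{8k}\Big)^{-1/p}\ge1+\frac{\theta\beta}{8k}.$$
Finally, $\Lambda\le2n^{1/k}$ gives $\theta\ge\frac12n^{-1/(pk)}$. □

## 5 Environments With the Smallest Margins

### 5.1 Code Environments

In these environments, a state is a row of binary switches, and an action toggles a fixed set of them. We design the actions so that near pairs and far pairs have almost the same second-order statistics.

Let $r=2^b\ge6q$, and let $\mathbb F$ be the field with $r^2$ elements. Put $\zeta(x)=(-1)^{\operatorname{Tr}x}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. We use Weil's bound [20, Theorem 5.38]: for a polynomial $f$ over $\mathbb F$ of odd degree,
$$\Big|\sum_{x\in\mathbb F}\zeta(f(x))\Big|\le(\deg f-1)\,r.\tag{4}$$

Let $j=\lfloor q/2\rfloor$ and
$$h(x)\triangleq(1,x,x^3,\dots,x^{2j-1})\in\mathbb F_2\times\mathbb F^j,$$
where $h(x)=1$ if $j=0$. The BCH bound states that
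$$\emptyset\ne U\subseteq\mathbb F,\quad\sum_{x\in U}h(x)=0\quad\Longrightarrow\quad|U|\ge2j+2.\tag{5}$$
Indeed, squaring shows that $\sum_{x\in U}x^i=0$ for all $0\le i\le2j$. If $|U|\le2j+1$, this contradicts the invertibility of a Vandermonde matrix.

**Definition 2.** *We define a group $S$ and two random elements $g_1,g_0\in S$.*

- *For even $q$, let $S=\mathbb F_2\times\mathbb F^j$ and $\mathbb F_\pm=\{x:\zeta(x^{q+1})=\pm1\}$. Put $g_1=h(x)$ with $x$ uniform in $\mathbb F_+$, and $g_0=h(y)$ with $y$ uniform in $\mathbb F_-$.*
- *For odd $q$, let $S=\mathbb F_2\times\mathbb F^j\times\mathbb F_2^b$, and fix a surjective $\mathbb F_2$-linear map $\tau:\mathbb F\to\mathbb F_2^b$. Put $g_1=(h(x),\tau(x^q))$ with $x$ uniform in $\mathbb F$, and $g_0=(0,y)$ with $y$ uniform in $\mathbb F_2^b\setminus\{0\}$.*

*The code environment of order $q$ is $\mathcal M(G,K)$, where $G$ is the Cayley graph of $S$ whose generators are the values of $g_1$.*

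In both cases, $|S|=2r^q$. Every pair $(s,s+g_1)$ is near.

Every pair $(s,s+g_0)$ is far. To see this, take a path between its two states, and let $U$ be the set of labels $x$ that the path uses an odd number of times. For even $q$, apply Eq. (5) to $U\cup\{y\}$. For odd $q$, apply it to $U$, which is nonempty because $g_0\ne0$. In both cases, the path has at least $q+1$ edges. Therefore, $\rho\ge(q+1)K\ge K+l$.

Below, $\mathbb E_1$ and $\mathbb E_0$ denote expectations over $(s,s')=(s,s+g_1)$ and $(s,s')=(s,s+g_0)$, respectively, with $s$ uniform in $S$.

### 5.2 Results for $1\le p\le2$

**Lemma 3.** *In the code environment of order $q$, every map $\Psi$ into a Hilbert space satisfies*
$$\mathbb E_0\|\Psi(s)-\Psi(s')\|^2\le\Big(1+\frac{8q}r\Big)\,\mathbb E_1\|\Psi(s)-\Psi(s')\|^2.$$

**Proof.** For a character $\xi$ of $S$, put $\lambda_z(\xi)=\mathbb E\,\xi(g_z)$. Parseval's identity gives
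$$\mathbb E_z\|\Psi(s)-\Psi(s')\|^2=2\sum_\xi\big(1-\lambda_z(\xi)\big)\|\widehat\Psi(\xi)\|^2.$$
It suffices to compare $1-\lambda_0$ with $1-\lambda_1$ for each $\xi$. A character of $\mathbb F_2\times\mathbb F^j$ takes the value $\pm\zeta(f(x))$ at $h(x)$, where $f$ is a linear combination of $x,x^3,\dots,x^{2j-1}$.

*Even $q$.* If $f=0$, then $\xi$ is either trivial or the sign of the first bit, and $\lambda_0=\lambda_1$. Otherwise, write $\mathbf 1_{\mathbb F_\pm}(x)=(1\pm\zeta(x^{q+1}))/2$. Eq. (4) gives
$$|\mathbb F_\pm|\ge\frac{r^2-qr}2,\qquad\Big|\sum_{x\in\mathbb F_\pm}\zeta(f(x))\Big|\le qr.$$
Consequently,
$$|\lambda_0(\xi)|,\ |\lambda_1(\xi)|\le\lambda\triangleq\frac{2q}{r-q}.\tag{6}$$
The ratio $(1-\lambda_0)/(1-\lambda_1)$ is at most $(r+q)/(r-3q)\le1+8q/r$.

*Odd $q$.* If $\xi$ is trivial on the last factor, then $1-\lambda_0=0$. Otherwise, $\lambda_0=-1/(r-1)$. Since $\tau$ is surjective, $\xi(g_1)=\pm\zeta(f(x)+cx^q)$ with $c\ne0$. Eq. (4) gives $|\lambda_1|\le(q-1)/r$. The ratio is at most
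$$\frac1{(1-1/r)(1-(q-1)/r)}\le\frac1{1-q/r}\le1+\frac{8q}r.\qquad\square$$

**Theorem 4.** *For $1\le p\le2$ and $n\ge(24q)^q$, we have $\mu_p^*(n)\le32q\,n^{-1/q}$.*

**Proof.** Let $r$ be the largest power of two with $2r^q\le n$. Then $r\ge n^{1/q}/4\ge6q$. By Schoenberg's theorem [21], the metric $\|x-y\|_p^{p/2}$ embeds isometrically into a Hilbert space for $1\le p\le2$. Lemma 3 and Eq. (2) now give $(1+m/\chi)^p\le1+8q/r$. Hence, $m/\chi\le8q/r$. □

The obstruction also applies to the average loss.

**Corollary 2.** *Draw near and far pairs with equal probability from the two distributions above. Let $\eta=4q/r$ and $m\ge\eta\chi$. Then every network satisfies*
$$L(\Psi)\ge\frac{(m-\eta\chi)^2}{4(1+\eta)^2}.$$

**Proof.** Let $L_1$ and $L_0$ be the mean losses on near and far pairs. Minkowski's inequality and Lemma 3 give
$$\chi+m-\sqrt{L_0}\le\sqrt{\mathbb E_0\Delta^2}\le(1+\eta)\sqrt{\mathbb E_1\Delta^2}\le(1+\eta)\big(\chi+\sqrt{L_1}\big).$$
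Now use $\sqrt{L_0}+\sqrt{L_1}\le2\sqrt L$. □

A one-hot code with all distances equal to $\chi+m/2$ has loss $m^2/4$. For fixed $q$, $\chi$, and $m$, this code is therefore asymptotically optimal as $r\to\infty$, although it contains no information about the dynamics.

The code environments have many actions. A slightly weaker bound survives with three.

**Corollary 3.** *For every $q$, there are arbitrarily large deterministic reversible environments with three actions and $n$ states, and parameters with $\lceil l/K\rceil=q$, for which $\mu_2=O\big(q(\log n/n)^{1/(q+2)}\big)$.*

**Proof.** Set $K=8qb$ and $l=q(K-4b)=(q-\frac12)K$. Make each vertex of $G$ the root of a binary tree of depth $2b$, with leaves indexed by $\mathbb F$. For each edge with label $x$, join the two corresponding leaves indexed by $x$ with a path of length $K-4b$. The new graph has maximum degree 3 and $n\le2Kr^{q+2}$ vertices.

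The roots $s$ and $s+g_1$ are within distance $K$. The roots $s$ and $s+g_0$ are at distance at least $(q+1)(K-4b)+4b=K+l$. Lemma 3, applied to the roots, gives $\mu_2\le4q/r\le4q(2K/n)^{1/(q+2)}$. Finally, $K\le8\log_2n$. □

### 5.3 Results for $p>2$

Parseval's identity no longer expresses the distances. We replace it with a decorrelation inequality.

**Lemma 4.** *Let $p>2$ and $0<\lambda\le1$. Let $X,Y$ be finitely valued real random variables such that*
$$|\operatorname{Cov}(\phi(X),\psi(Y))|\le\lambda\sqrt{\operatorname{Var}\phi(X)\operatorname{Var}\psi(Y)}$$
*for all functions $\phi,\psi$. Let $I=\mathbb E|X-Y'|^p$, where $Y'$ has the law of $Y$ and is independent of $X$. Then*
$$\big|\mathbb E|X-Y|^p-I\big|\le A_p\lambda^{2/p}I,\qquad A_p\triangleq\frac{4^{p+1}p(p-1)}{p-2}.$$

**Proof.** Shift both variables by the same constant so that $\mathbb EY=0$. Jensen's inequality gives $\mathbb E|X|^p\le I$, and Minkowski's inequality then gives $\mathbb E|Y|^p\le2^pI$. For $a>0$, put $R(a)=\Pr(|X|\ge a)+\Pr(|Y|\ge a)$. Then
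$$W\triangleq\int_0^\infty a^{p-1}R(a)\,da\le\frac{2^{p+1}I}p.$$

Let $c(x,y)=\operatorname{Cov}(\mathbf 1_{X>x},\mathbf 1_{Y>y})$. Write $|X-Y|^p$ as the double integral of its mixed derivative, plus terms that depend on only one variable. The latter terms have the same expectation for $(X,Y)$ and $(X,Y')$. This yields the Hoeffding identity
$$\mathbb E|X-Y|^p-I=-p(p-1)\iint|x-y|^{p-2}c(x,y)\,dx\,dy.\tag{7}$$

For $x\ne0$, either the event $\{X>x\}$ or its complement has probability at most $R(|x|)$, and the same holds for $Y$. Therefore,
$$|c(x,y)|\le\min\Big\{R(|x|),\ R(|y|),\ \lambda\sqrt{R(|x|)R(|y|)}\Big\}.$$

Split the plane into eight octants. In each, let $a$ and $ua$, with $0<u\le1$, be the larger and the smaller of $|x|$ and $|y|$. Since $|x-y|\le2a$, the absolute value of the integral in Eq. (7) is at most
$$2^{p+1}\int_0^1\!\!\int_0^\infty a^{p-1}\min\Big\{R(a),\lambda\sqrt{R(a)R(ua)}\Big\}\,da\,du.$$
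By the Cauchy–Schwarz inequality, the inner integral is at most $W\min\{1,\lambda u^{-p/2}\}$. Splitting at $u=\lambda^{2/p}$ gives
$$\int_0^1\min\{1,\lambda u^{-p/2}\}\,du\le\frac p{p-2}\,\lambda^{2/p}.$$
Multiplying the bounds proves the lemma. □

**Theorem 5.** *For $p>2$ and $n\ge n_0(p,k)$, we have $\mu_p^*(n)\le80A_pk\,n^{-1/(pk)}$.*

**Proof.** Use the code environment of the even order $2k\ge q$, with the largest power of two $r$ such that $2r^{2k}\le n$. Its pairs $(s,s+g_0)$ are far. For large $n$, we have $r\ge n^{1/(2k)}/4\ge12k$, so Eq. (6) holds with $\lambda=4k/(r-2k)\le20k\,n^{-1/(2k)}$.

Both $g_0$ and $g_1$ flip the first bit. Order each pair $(s,s')$ so that the first bit of $s$ is 0. Under either distribution, $s$ and $s'$ are then uniform on the two halves of $S$.

A mean-zero function on one half, extended by zero, is orthogonal to the trivial character and to the sign of the first bit. Parseval's identity and Eq. (6) thus show that any function of $s$ and any function of $s'$ have correlation at most $\lambda$ in absolute value.

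Apply Lemma 4 to each coordinate of $\Psi$. The value $I$ is the same for the two distributions because their marginals agree. Put $\epsilon=A_p\lambda^{2/p}$, which is at most $1/2$ for large $n$. Summing over the coordinates gives
$$\Big(1+\frac m\chi\Big)^p\le\frac{1+\epsilon}{1-\epsilon}\le1+4\epsilon.$$
Hence, $m/\chi\le4\epsilon\le80A_pk\,n^{-1/(pk)}$. □

## 6 Planar Environments

We call an environment *planar* if $\rho$ is the shortest-path metric of a connected edge-weighted planar graph on $S$. Connected deterministic four-neighbor grid worlds with arbitrary walls are examples.

Esperet *et al.* [13] gave constant-size distance sketches for planar graphs when $l/K$ is a large constant. We obtain a Euclidean margin for arbitrarily small $l/K$. The tool is the tree cover theorem of Chang *et al.* [22, Theorem 1.2]. For every planar metric and $0<\epsilon<1/2$, it provides $O(\epsilon^{-3}\log(1/\epsilon))$ weighted trees containing $S$. No tree shortens any distance, and every distance is preserved within a factor $1+\epsilon$ by some tree.

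**Theorem 6.** *Let $\delta=l/K\le1$.*

*(a) Every planar environment satisfies $\mu_2\ge c\,\delta^8/\log^2(2/\delta)$, where $c>0$ is an absolute constant.*

*(b) Some environment whose graph is a tree satisfies $\mu_2\le33\delta$.*

**Proof.** (a) Take a tree cover with $\epsilon=\delta/4$, consisting of $N_0$ trees. A near pair has distance at most $K+l/4$ in some tree. A far pair has distance at least $K+l$ in every tree.

View each tree $T$ as a continuous rooted tree, and attach an infinite ray above its root. Mark the points whose signed depth is a multiple of $\eta=l/12$. Let $a_0(s),a_1(s),\dots$ be the marked points at or above $s$, in order, so that $i\eta\le d_T(s,a_i(s))<(i+1)\eta$. Put $J=\lceil(K+l/4+2\eta)/(2\eta)\rceil=O(1/\delta)$.

For a near pair, consider a tree in which $d_T(s,s')\le K+l/4$. The first common marked point $a_i(s)=a_j(s')$ satisfies $(i+j)\eta\le d_T(s,s')+2\eta\le2J\eta$. By moving upward, we can arrange that $i+j\in\{2J,2J+1\}$. Conversely, in any tree, $a_i(s)=a_j(s')$ with $i+j\le2J+1$ implies
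$$d_T(s,s')<(2J+3)\eta<K+l/4+7\eta<K+l.$$

With $T$ ranging over the cover and $0\le i\le J$, define
$$C(s)=\{(T,i,a_i(s))\},\qquad H(s)=\{(T,i,a_j(s)):i+j\in\{2J,2J+1\}\}\setminus C(s).$$
For a near pair, the core of one state meets the core or the halo of the other. For a far pair, this does not happen. With $N=N_0(J+1)$, we have $|C(s)|=N$ and $|H(s)|\le2N$.

Let $\Psi(s)=\mathbf 1_{C(s)}+\mathbf 1_{H(s)}/(4N)$, padded by a private coordinate to squared norm $2N$. Near pairs have inner product at least $1/(4N)$. Far pairs have inner product at most $2N/(4N)^2=1/(8N)$. Hence, $(1+\mu_2)^2\ge1+1/(16N^2)$. Since $N=O(\delta^{-4}\log(2/\delta))$, part (a) follows.

(b) Now let $J=\lfloor K/l\rfloor$, and take $\mathcal M(G,K/J)$, where $G$ is the complete $(J+1)$-ary tree of depth $2J$. Pairs within $J$ edges are near, and pairs $J+2$ edges apart are far. Let $\Psi$ satisfy Eq. (2) with $\chi=1$.

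Describe a uniform root-to-leaf path by a word $\omega$, and let $X_t(\omega)$ be the image of its vertex at depth $t$. Define
$$D_{a,t}=\mathbb E[X_t\mid\omega_{\le a}]-\mathbb E[X_t\mid\omega_{\le a-1}],\qquad\Phi_a(t,u)=\mathbb E\|X_t(\omega)-X_u(\omega')\|^2,$$
where $\omega'$ shares the first $a$ letters of $\omega$ and is otherwise independent. Orthogonality of martingale differences gives
$$\Phi_{a-1}(t,u)-\Phi_a(t,u)=2\,\mathbb E\langle D_{a,t},D_{a,u}\rangle.\tag{8}$$

Take $1\le a\le J$, $0\le i\le J$, $t=a+i$, and $u=a+J-i$. The pair in $\Phi_a(t,u)$ is always near. The pair in $\Phi_{a-1}(t,u)$ is far whenever the $a$th letters differ, which has probability $J/(J+1)$. Therefore,
$$\nu\triangleq\frac J{J+1}(1+m)^2-1\le\mathbb E\|D_{a,t}\|^2+\mathbb E\|D_{a,u}\|^2.$$
Sum over $a$ and $i$, and telescope with Eq. (8) and $\Phi_t(t,t)=0$:
$$J(J+1)\nu\le\sum_{t=1}^{2J}\ \sum_{a=\max\{1,t-J\}}^t2\,\mathbb E\|D_{a,t}\|^2=\sum_{t=1}^{2J}\Phi_{\max\{0,t-J-1\}}(t,t).$$
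The pairs on the right are within $2J+2\le4J$ edges, so each term is at most 16. Thus, $\nu\le32/(J+1)$, which gives $(1+m)^2\le1+33/J$. Hence, $m\le33/(2J)\le33\delta$. □

## 7 Conclusions and Discussions

The gap and the margin of a geodesic-metric network cannot be chosen independently. With the Euclidean norm, the margin that can be guaranteed has order $n^{-1/\lceil l/K\rceil}$, and normalized goal-reaching values attain it. Every norm with $p>2$ gives a polynomially larger margin, and planarity removes the dependence on $n$. These results concern what a network can represent, and we have not tested them experimentally. Three questions remain open.

*First, What Is the Exact Exponent for Planar Environments?* Theorem 6 places it between 1 and 8. Smaller tree covers would directly lower the upper end.

*Second, What Is the Exact Exponent With Few Actions?* Theorem 2 and Corollary 3 place the worst case for a given $q$ between $1/(q+2)$ and $1/q$.

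*Third, Does a Norm With $p>2$ Help in Training?* Changing the norm in Eq. (1) is easy. However, Theorem 3 does not show that gradient descent finds the signed representation, or that a small output layer suffices for it.
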